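# A NEARLY LINEAR TIME INTERIOR POINT METHOD FOR NONNEGATIVE DECONVOLUTION OFF THE GRID WITH SLOWLY VARYING SYMBOLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares deconvolution over nonnegative or complex measures on a torus of fixed dimension $d$ is considered, with data at frequencies up to $n$. It is assumed that the frequencies where the symbol is not negligible are covered by $K$ cubes on whose doubles its modulus is nearly constant. A randomized interior point method is shown to reach accuracy $\varepsilon$ in $n^dK^4\log^{O(1)}(n/\varepsilon)$ real operations. No separation, uniqueness or nondegeneracy of the solution is required. In particular, projection onto the positive semidefinite Toeplitz matrices, one-dimensional atomic norm minimization with complete data, and off-grid Gaussian deblurring take nearly linear time.

**Key words.** nonnegative least squares, degeneracy, Interior Point methods, super-resolution, Toeplitz semidefinite programming, multilevel methods.

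**1. Introduction.** Restoring an image, locating point sources and fitting a covariance sequence all lead to Nonnegative Least Squares (NNLS) problems whose operator is a convolution. When the sources are not confined to a grid, the unknown is a measure on $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ and the problem reads

$$\min_{\mu\in\mathcal M}\ q(\mu)=\tfrac12\|A\mu-b\|^2+\lambda\|\mu\|_1,\qquad (A\mu)(\xi)=a(\xi)\hat\mu(\xi),\quad \xi\in\Xi. \tag{1.1}$$

Here $\hat\mu(\xi)=\int\bar e_\xi\,d\mu$ with $e_\xi(t)=e^{2\pi i\xi\cdot t}$, $\|\cdot\|$ is the Euclidean norm, $\|\mu\|_1$ is the total variation, and $\lambda\ge0$. We scale the data so that $|a(\xi)|,|b(\xi)|\le1$. The set $\mathcal M$ consists either of all nonnegative measures or of all complex measures on a set $\Omega$. Writing $|\xi|$ for the maximum norm, we treat two settings.

- *Continuous:* $\Omega=\mathbb T^d$, $\Xi=\{\xi\in\mathbb Z^d:|\xi|\le n\}$, and $a$ is extended to $\mathbb Z^d$ by zero.
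- *Pixel:* $\Omega=(n^{-1}\mathbb Z/\mathbb Z)^d$, $\Xi=\mathbb Z^d\cap(-n/2,n/2]^d$, and $a$ is extended periodically.

For finite NNLS problems of full column rank, Bellavia, Macconi and Morini [2] gave an interior Newton-like method that converges globally, and quadratically even at degenerate solutions. Their observed iteration counts hardly depended on the dimension, the active set or degeneracy, but they grew with the condition number. This raises the question whether the total work can be proved to be nearly proportional to the size of the data, regardless of all these features. The continuous setting is a severe test. It has a continuum of almost parallel columns, and both uniqueness and strict complementarity may fail.

Conditional gradient methods for (1.1) converge sublinearly in general [4]. Linear rates for exchange and particle methods rest on nondegeneracy of the solution [7, 13]. For $d=1$ the problem is a semidefinite program with a Toeplitz block, which is the basis of super-resolution and atomic norm denoising [3, 5]. Path-following methods take $O(\sqrt n\log(1/\varepsilon))$ iterations on it. Structured implementations spend $O(n^3)$ operations per iteration [1], or $O(n^2)$ with a quasi-Newton approximation [16].

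Nearly linear time is known for nonnegative quadratic programs with Laplacian Hessian [6], and for linear and semidefinite programs of small treewidth [11, 15]. The usual formulations of (1.1) are of neither kind. Even on a planar grid of $n^2$ pixels with a finite stencil, the separator bound of [9] is of order $n^3$. We know of no earlier nearly linear high-accuracy bound for the continuous problem on arbitrary data, even for $d=1$.

The purpose of this paper is to prove such a bound under a condition on the symbol alone. Let $w=|a|^2$. For $\xi_0\in\Xi$ and $0\le\ell<n/4$, consider the cube $C=\{\xi\in\mathbb Z^d:|\xi-\xi_0|\le\ell\}$ and the concentric cube $C^+$ of radius $2\ell$. We call $C$ a *plateau* if

$$0<\max_{C^+}w\le2\min_{C^+}w .$$

Our assumption is the following, where $c$ is a constant depending only on $d$.

**(P)** We are given $K$ plateaus, $1\le K\le|\Xi|$, that cover $\{\xi\in\Xi:w(\xi)>(\varepsilon/n)^c\}$.

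Under (P), with $n^dK^4\log^{O(1)}(n/\varepsilon)$ operations and with probability at least $1-\varepsilon$, we find a finitely supported $\mu\in\mathcal M$ such that

$$q(\mu)\le q(\mu')+\varepsilon(1+\|\mu'\|_1)\qquad\text{for all }\mu'\in\mathcal M. \tag{1.2}$$

The number $K$ is polylogarithmic for the one-dimensional semidefinite programs above, for Gaussian blur with a sufficiently high cutoff, and for almost every finite stencil on the planar pixel grid. It is in general large when $d\ge2$ and the symbol vanishes or jumps along a hypersurface. No nearly linear bound is claimed in that case.

The method splits the measure among the leaves of a tree of overlapping boxes. The overlaps are staggered, so that each point lies in few leaves. A model of $q$ is then built in which each plateau is sampled on a single level of the tree. This model is minimized by an interior point method that passes a displacement down the tree only when it has become large.

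Several ingredients are borrowed. Splitting a constraint by a partition of unity comes from domain decomposition [23, 25], and our two model estimates are of fictitious space type [21]. Trees with overlapping cells appear in [19], and frequency coverings in [12]. Path following with outdated data and an exponential potential is due to [8, 17], and was adapted to trees in [9, 11]. Sampling is used to evaluate barriers of small convex bodies in [10].

We count exact real operations, with unit cost for arithmetic, comparisons, elementary functions and random numbers. The powers of the logarithm are large, and we make no claim about practical speed or rounding errors.

Section 2 constructs the model and proves global convergence. Section 3 bounds the cost of an iteration and states the main theorem. Section 4 gives applications.

**2. A globally convergent multilevel approach.** Throughout, $d$ is fixed, $n\ge2$ and $0<\varepsilon\le1/2$. The notation $\tilde O$ hides powers of $\log(n/\varepsilon)$. We set

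$$p=\lfloor c\log_2(n/\varepsilon)\rfloor\ge d+1 .$$

A quantity is *moderate* if it is bounded by $(pn/\varepsilon)^{O(1)}$, with an exponent depending on $d$ but not on $c$. The symbol $\varepsilon_p$ denotes a moderate multiple of $2^{-p}$ and may change from line to line. Taking $c$ large makes $\varepsilon_p$ smaller than any prescribed power of $\varepsilon/n$.

Let $C_\nu$ be the plateaus in (P), with centers $\xi_\nu$ and radii $\ell_\nu$, and let $w_\nu=\max_{C_\nu^+}w$. In both settings $C_\nu^+\subset[-n,n]^d$, and every complex measure $\mu$ on $\Omega$ satisfies

$$w_\nu\sum_{\xi\in C_\nu^+}|\hat\mu(\xi)|^2\le2\|A\mu\|^2. \tag{2.1}$$

In the pixel setting this holds because $\hat\mu$ is periodic and the points of $C_\nu^+$ are distinct modulo $n$.

Subsection 2.1 builds the tree, Subsection 2.2 defines the model, and Subsection 2.3 gives the algorithm.

**2.1. A tree of overlapping boxes.** Let $J=\lceil\log_2(8dn)\rceil$, let $M$ be the least power of two with $M\ge2J$, and put $h_j=2^{-j}/M$ and $n_j=2pM2^j$.

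LEMMA 2.1. *In $\tilde O(n^d)$ operations one can build a tree with levels $0,\dots,J$, at most $4^d$ children per node, and $N=\tilde O(n^d)$ leaves, all on level $J$. Each node $Q$ carries a box, also denoted by $Q$, and functions $\chi_Q,\omega_Q:\mathbb T^d\to[0,1]$. At the root, $Q=\mathbb T^d$ and $\chi_Q=\omega_Q=1$. Moreover:*

*i) $\chi_Q$ vanishes outside $Q$. If $Q$ is not a leaf, it contains its children, and $\chi_Q$ is the sum of their functions $\chi$.*

*ii) $\omega_Q=1$ on $\overline Q$. On level $j\ge1$ it is supported in a box of side less than $2^{1-j}$. At most $(3J+3)^d$ functions $\omega_Q$ of one level are nonzero at any point.*

*iii) On level $j$, $\ \sum_{|\xi|>n_j}(|\hat\chi_Q(\xi)|+|\hat\omega_Q(\xi)|)\le\varepsilon_p$.*

*Proof.* First let $d=1$. By induction, the nodes of level $j\ge1$ will be open arcs with endpoints in $h_j\mathbb Z$ and length at most $2^{-j}+h_j$, and each point will lie in at most $j+1$ of them.

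Color the nodes of level $j-1$ with colors in $\{0,\dots,M-1\}$ so that intersecting arcs have different colors. This is possible because at most $j$ arcs contain $0$, and the others form an interval graph that can be colored greedily with $j$ colors.

Let $\beta_j$ be the $p$-fold convolution of the uniform density on $(0,h_j/p)$. For a color $i$ and $0\le k<2^j$, put

$$\varphi_{j,i,k}=\beta_j*\mathbf 1_{[t_{ik},\,t_{ik}+2^{-j})},\qquad t_{ik}=k2^{-j}+ih_j .$$

For fixed $i$ these functions sum to one. The children of a node $I$ of color $i$ are given by the nonzero products $\chi_I\varphi_{j,i,k}$, of which there are at most four. The arc of a child is the set where its function is positive. For $j\ge2$ this set is indeed an arc, being the intersection of two arcs of total length less than one.

Two children of $I$ overlap only within the cells $(t_{ik},t_{ik}+h_j)$, and these cells are disjoint for different colors. Hence, among the nodes containing a given point, at most one has two children containing it. This completes the induction. Every arc contains the midpoint of a cell of the grid $h_j\mathbb Z$, so level $j$ has at most $(j+1)M2^j$ nodes.

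For $I=(t',t'')$ on level $j$, put $\omega_I=\beta_j*\mathbf 1_{[t'-h_j,\,t'']}$. It equals one on $\overline I$, and its support has length at most $2^{-j}+3h_j<2^{1-j}$. If $\omega_I(t)\ne0$, then $I$ contains the midpoint of the cell of $t$ or of an adjacent cell. This happens for at most $3(j+1)$ nodes.

For general $d$, take products of $d$ nodes of the same level and tensor products of their functions. This gives i) and ii).

Differentiating one factor of $\beta_j$ produces a measure of total variation $2p/h_j$. Thus the derivatives of order $k\le p$ of the functions $\varphi$ and $\omega_I$ of level $j$ are bounded by $(2p/h_j)^k$. By Leibniz' rule, the pure derivatives of order $p$ of $\chi_Q$ and $\omega_Q$ are bounded by $(\sum_{i\le j}2p/h_i)^p\le(2n_j)^p$. Their Fourier coefficients are therefore at most $(n_j/(2|\xi|))^p$. Summation over $|\xi|>n_j$ gives $O(n_j^d2^{-p})$. □

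**2.2. The model function.** A *family* $y=(y_L)$ assigns to each leaf $L$ a complex measure on $\Omega\cap\overline L$. Let $y_Q$ be the sum of the $y_L$ over the leaves below $Q$, let $\Sigma y$ be the sum over all leaves, and let $\|y\|_1=\sum_L\|y_L\|_1$. A measure $\mu$ gives the family $R\mu=(\chi_L\mu)_L$, and

$$(R\mu)_Q=\chi_Q\mu,\qquad \Sigma R\mu=\mu,\qquad\|R\mu\|_1=\|\mu\|_1 .$$

Let $j(\nu)$ be the largest $j\ge1$ with $2n_j\le\ell_\nu$, or $0$ if there is none. Then $j(\nu)<J$ and $\ell_\nu<8pM2^{j(\nu)}$. Put

$$\sigma_\nu=\max\{1,2^{j(\nu)-1}\},\qquad \Lambda_\nu=\{\xi\in\sigma_\nu\mathbb Z^d:|\xi-\xi_\nu|\le\tfrac32\ell_\nu\},$$

so that $|\Lambda_\nu|\le(48pM+1)^d=\tilde O(1)$. We define

$$E(y)=\sum_\nu w_\nu E_\nu(y),\qquad E_\nu(y)=\sigma_\nu^d\sum_{Q\text{ on level }j(\nu)}\ \sum_{\xi\in\Lambda_\nu}|\hat y_Q(\xi)|^2 .$$

No term of $E$ couples two different nodes of one level. The next lemma shows that $E$ can nevertheless stand in for $\|A\,\cdot\|^2$.

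LEMMA 2.2. *Let $\Gamma=2(3J+3)^d$. For every family $y$ and every complex measure $\mu$ on $\Omega$,*

$$\|A\Sigma y\|^2\le\Gamma E(y)+\varepsilon_p\|y\|_1^2, \tag{2.2}$$

$$E(R\mu)\le4K\|A\mu\|^2+\varepsilon_p\|\mu\|_1^2. \tag{2.3}$$

*Proof.* Fix $\nu$, write $j=j(\nu)$ and $\sigma=\sigma_\nu$, and let $Q$ range over level $j$. The functions $\sigma^{d/2}e_\xi$, $\xi\in\sigma\mathbb Z^d$, form an orthonormal basis on every box of side $1/\sigma$.

By Lemma 2.1 ii), $y_Q$ equals $\omega_Q$ times the $1/\sigma$-periodization of $y_Q$. Hence

$$\hat y_Q(\xi)=\sigma^d\sum_{\eta\in\sigma\mathbb Z^d}\hat\omega_Q(\xi-\eta)\hat y_Q(\eta).$$

For $\xi\in C_\nu$, the terms with $\eta\notin\Lambda_\nu$ have $|\xi-\eta|>\ell_\nu/2$. They vanish if $j=0$, and otherwise contribute at most $\varepsilon_p\|y_Q\|_1$ by Lemma 2.1 iii). The other terms sum to $\widehat{\omega_QP_Q}(\xi)$, where $P_Q=\sigma^d\sum_{\eta\in\Lambda_\nu}\hat y_Q(\eta)e_\eta$. Bessel's inequality and the bounded overlap of the $\omega_Q$ give

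$$\sum_{\xi\in C_\nu}|\widehat{\Sigma y}(\xi)|^2\le2\Big\|\sum_Q\omega_QP_Q\Big\|_{L^2}^2+\varepsilon_p\|y\|_1^2\le\Gamma\sum_Q\|\omega_QP_Q\|_{L^2}^2+\varepsilon_p\|y\|_1^2 .$$

Integrating $|P_Q|^2$ over a box of side $1/\sigma$ that contains the support of $\omega_Q$, we bound the last sum by $E_\nu(y)$. Multiply by $w_\nu$ and sum over $\nu$. Since $w\le2^{-p}$ at the uncovered frequencies, (2.2) follows.

Next let $P=\sum_{\eta\in C_\nu^+}\hat\mu(\eta)e_\eta$. The same truncation shows that $|\widehat{\chi_Q\mu}(\xi)-\widehat{\chi_QP}(\xi)|\le\varepsilon_p\|\mu\|_1$ for $\xi\in\Lambda_\nu$. Parseval's identity on a box of side $1/\sigma$ containing $Q$, together with $\sum_Q\chi_Q^2\le1$, yields

$$E_\nu(R\mu)\le2\sum_Q\|\chi_QP\|_{L^2}^2+\varepsilon_p\|\mu\|_1^2\le2\sum_{\eta\in C_\nu^+}|\hat\mu(\eta)|^2+\varepsilon_p\|\mu\|_1^2 .$$

Now (2.1) gives (2.3). □

If $\lambda\ge|\Xi|$, the zero measure is optimal, so we assume $\lambda<|\Xi|$. In the construction and analysis of the algorithm we replace $\lambda$ by $\lambda+\varepsilon$. An $\varepsilon$-minimizer of the new problem satisfies (1.2) for the original one. The new problem has a minimizer $\mu^*$ by weak* compactness, and

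$$q(\mu)\le q(0)+1\quad\Longrightarrow\quad\|\mu\|_1\le B:=(q(0)+1)/\varepsilon. \tag{2.4}$$

Let $Y$ be the set of families with $y_L\in\mathcal M$ and $\|y_L\|_1\le B$ for all $L$. At an iterate $\mu_k\in\mathcal M$ with $\|\mu_k\|_1\le B$, we minimize over $Y$ the model

$$\psi_k(y)=\tfrac12\|A\mu_k-b\|^2+\operatorname{Re}\langle A\mu_k-b,\,A(\Sigma y-\mu_k)\rangle+\lambda\|y\|_1+\tfrac\Gamma2E(y-R\mu_k).$$

THEOREM 2.1. *Let $c=c(d)$ be sufficiently large. Let $\mu_0=0$ and $\mu_{k+1}=\Sigma y$, where $y\in Y$ satisfies*

$$\psi_k(y)\le\inf_Y\psi_k+\varepsilon_p. \tag{2.5}$$

*Then $\|\mu_k\|_1\le B$ for all $k$, and $q(\mu_k)\le q(\mu^*)+\varepsilon$ for*

$$k\ge k_{\max}:=\lceil4K\Gamma\ln(2+2q(0)/\varepsilon)\rceil=\tilde O(K).$$

*Proof.* Suppose that $\|\mu_k\|_1\le B$. Inequality (2.2), applied to $y-R\mu_k$, gives $q(\mu_{k+1})\le\psi_k(y)+\varepsilon_p$.

Put $\theta=1/(4K\Gamma)$ and $\mu=\mu_k+\theta(\mu^*-\mu_k)$. Then $R\mu\in Y$, and (2.3) gives

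$$\psi_k(R\mu)\le q(\mu)+\tfrac12(\theta^{-1}-1)\|A(\mu-\mu_k)\|^2+\varepsilon_p .$$

On the other hand,

$$q(\mu)\le(1-\theta)q(\mu_k)+\theta q(\mu^*)-\tfrac12\theta(1-\theta)\|A(\mu^*-\mu_k)\|^2 .$$

The two quadratic terms cancel, and we obtain

$$q(\mu_{k+1})-q(\mu^*)\le(1-\theta)(q(\mu_k)-q(\mu^*))+\varepsilon_p .$$

Choose $c$ so that $\varepsilon_p/\theta\le\varepsilon/2$. By induction, $q(\mu_k)-q(\mu^*)\le(1-\theta)^k(q(0)-q(\mu^*))+\varepsilon/2$, and (2.4) maintains the bound on $\|\mu_k\|_1$. □

**2.3. The Algorithm.** We now make the model finite dimensional. For a leaf $L$ with center $t_L$, use the coordinate $u=2^J(t-t_L)\in[-1,1]^d$. If $|\xi|\le n$, then $|2\pi2^{-J}\xi\cdot u|<1$. Hence on $\overline L$ the function $e_\xi$ is within $2^{-p}$ of its Taylor polynomial of degree $p$ in $u$.

The *generators* of $L$ are $0$ and the vectors

$$z(t,\theta)=\big(1,(\theta u^\alpha)_{\alpha_1+\dots+\alpha_d\le p}\big),\qquad t\in\Omega\cap\overline L,$$

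where $\theta=1$ for nonnegative measures and $|\theta|=1$ for complex measures. Separating real and imaginary parts, we regard them as points of $\mathbb R^s$ with $s=\tilde O(1)$. Let $Z_L$ be their convex hull, let $X_L$ be the set of points within distance $2^{-p}$ of $Z_L$, and let $X=\prod_LX_L$. Each $X_L$ lies between the balls of radii $2^{-p}$ and $2s$ about the origin.

A family $y\in Y$ gives the points $x_L=B^{-1}(\|y_L\|_1,(\int u^\alpha dy_L)_\alpha)\in Z_L$. Conversely, a convex combination of generators gives a finitely supported $y_L$ with the corresponding moments, whose total variation is at most $B$ times the first coordinate. Substituting the Taylor polynomials turns $\psi_k$, up to an error $\varepsilon_p$, into

$$\Psi(x)=\text{const}+f^Tx+\tfrac12\sum_Q\|G_Qx\|^2. \tag{2.6}$$

All coefficients are moderate. The matrix $G_Q$ involves only the blocks $x_L$ below $Q$. Along a path from the root to a leaf, these matrices have at most $m=2\sum_\nu|\Lambda_\nu|=\tilde O(K)$ rows in total.

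THE MULTILEVEL ALGORITHM

Build the tree and set $\mu_0=0$. For $k=0,\dots,k_{\max}-1$:

1. Form the function $\Psi$ in (2.6).
2. Compute $x\in X$ with $\Psi(x)\le\min_X\Psi+2^{-p}$.
3. For each leaf $L$, find a convex combination of $\tilde O(1)$ generators within distance $9\cdot2^{-p}$ of $x_L$.
4. Let $y$ be the corresponding family and set $\mu_{k+1}=\Sigma y$.

Since $\Psi$ has a moderate Lipschitz constant on $X$, the family in Step 4 satisfies (2.5).

Step 1 costs $\tilde O(NK)$ operations. Indeed, the centers $t_L$ lie on the grid $(h_J/2)\mathbb Z^d$, which has $\tilde O(n^d)$ points in $\mathbb T^d$. One FFT per monomial computes $\hat\mu_k$ on $\Xi$, within $\varepsilon_p$, from the moments of the previous family. Another FFT per monomial computes the linear term of $\psi_k$. Finally, $\mu_k$ has $\tilde O(N)$ atoms, and each lies in $\tilde O(1)$ nodes, found by descending the tree. So the samples of $\widehat{\chi_Q\mu_k}$ occurring in $E$ can be summed directly, with $\chi_Q$ evaluated as a product of splines.

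**3. Cost of an iteration.** In this section we implement Steps 2 and 3. We begin with the operations on a single leaf.

LEMMA 3.1. *For $v\in\mathbb R^s$ and $\tau\in\mathbb R$, the inequality $\max_{z\in Z_L}v^Tz\le\tau$ can be decided in $\tilde O(1)$ operations. Step 3 takes $\tilde O(1)$ operations per leaf.*

*Proof.* We have $v^Tz(t,\theta)=v_0+\operatorname{Re}(\theta P(u))$ for a polynomial $P$ of degree at most $p$. In the pixel setting there is at most one $t$ to inspect. In the continuous setting, eliminating $\theta$ leaves a polynomial inequality of degree at most $2p$ on a box in $\mathbb R^d$. For a fixed number of variables and constraints, such a statement is decidable in a number of real operations polynomial in the degree [24]. By bisection, first on $\tau$ and then on the box, we also find for $\|v\|\le1$ a generator that maximizes $v^Tz$ within $\eta=2^{-p}$.

Let $x\in X_L$. The generator just found satisfies $v^T(x-z)\le2\eta$. If $z=x$ we are done. Run the central-cut ellipsoid method from the unit ball. At a center $v$ with $\|v\|>1$, cut so as to retain the unit ball. Otherwise record $z$ and cut so as to retain $\{v':v'^T(x-z)\ge3\eta\}$. After $\tilde O(1)$ steps the volume is less than that of a ball of radius $\eta/(4s)$.

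Then $x$ is within $8\eta$ of the convex hull of the recorded generators. If not, some unit vector $v$ would satisfy $v^T(x-z)>8\eta$ for all of them, and the ball of radius $\eta/(4s)$ about $v/2$ would have survived every cut. It remains to solve a convex quadratic program over a simplex of dimension $\tilde O(1)$ to accuracy $\eta^2$, which takes $\tilde O(1)$ operations [22]. □

We use the universal barrier $F_L(x)=\ln\operatorname{vol}(X_L-x)^\circ$, where $^\circ$ denotes the polar. It is a self-concordant barrier with parameter $s$ [18]. Let $\|\cdot\|_x$ be the norm given by $\nabla^2F_L(x)$, and let $\|\cdot\|_x^*$ be its dual. We recall the following facts [22, §§4.1–4.2].

(a) The ellipsoid $\{x+h:\|h\|_x<1\}$ lies in the interior of $X_L$, and $\|\nabla F_L(x)\|_x^*\le\sqrt s$.

(b) If $\|h\|_x\le1/2$, the Hessians at $x$ and $x+h$ agree within a factor $1+O(\|h\|_x)$, and $\|\nabla F_L(x+h)-\nabla F_L(x)-\nabla^2F_L(x)h\|_x^*=O(\|h\|_x^2)$.

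(c) If $\|v+\nabla F_L(x)\|_x^*\le1/10$, then $x$ minimizes $v^Tz$ over $X_L$ within $2s$, and minimizes $v^Tz+F_L(z)$ within $1$.

LEMMA 3.2. *Let $F_L(x)\le\bar F$, where $\bar F\ge1$ is known, and let $\delta,\eta\in(0,1/2)$. With probability at least $1-\eta$, one can compute $\nabla F_L(x)$ within $\delta$ in $\|\cdot\|_x^*$, and $\nabla^2F_L(x)$ within a factor $1\pm\delta$. The cost is polynomial in $s$, $p$, $\bar F$, $1/\delta$ and $\ln(1/\eta)$.*

*Proof.* Let $v$ be uniformly distributed on $\Pi=(X_L-x)^\circ$. Differentiating the volume in polar coordinates gives

$$\nabla F_L(x)=(s+1)\mathbb Ev,\qquad\nabla^2F_L(x)=(s+1)(s+2)\mathbb Evv^T-(s+1)^2\mathbb Ev\,\mathbb Ev^T .$$

By (a), $\|v\|_x^*\le1$ on $\Pi$. Hoeffding's inequality, in coordinates where the Hessian is the identity, shows that polynomially many samples suffice.

A convex body that is given by a membership test and lies between known concentric balls of radii $r_1<r_2$ can be sampled within total variation distance $\eta'$ at a cost polynomial in $s$, $\ln(r_2/r_1)$ and $\ln(1/\eta')$. This follows from ellipsoidal rounding [14, §4.6] and hit-and-run [20]. Membership in $\Pi$ means $\max_{Z_L}v^Tz\le1+v^Tx-2^{-p}\|v\|$, which Lemma 3.1 decides. We may take $r_1=1/(4s)$. If $v\in\Pi$, then $\Pi$ contains the cone with apex $v$ over a disc of radius $r_1$ orthogonal to $v$. Comparing volumes, we may take $\ln r_2=\bar F+O(s\ln s)$. □

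We turn to Step 2. Let $H=\sum_QG_Q^TG_Q$ and $g=\nabla\Psi(x)$. For a barrier weight $\gamma>0$ define

$$r_L=g_L/\gamma+\nabla F_L(x_L),\qquad\rho_L=\|r_L\|_{x_L}^*,\qquad\Phi=\sum_Le^{\kappa\rho_L}.$$

The parameters are

$$\kappa=\ln(16C_0N)/\rho_0,\qquad\delta=\rho_0/\kappa,$$

where $C_0\ge1$ and $\rho_0\le1/10$ are absolute constants fixed in Lemma 3.3. Thus $\Phi\le16C_0N$ implies $\rho_L\le\rho_0$ for all $L$.

The method works with an earlier value $\bar\gamma$ of $\gamma$. Each leaf stores earlier values $\bar x_L,\bar g_L$, together with the approximations $\tilde g_L$ and $D_L$ to the gradient and Hessian of $F_L$ at $\bar x_L$ given by Lemma 3.2. We shall maintain

$$\|x_L-\bar x_L\|_{D_L}\le\delta,\qquad\|g_L-\bar g_L\|_{D_L^{-1}}\le\delta\bar\gamma,\qquad1-\delta/\sqrt s\le\gamma/\bar\gamma\le1. \tag{3.1}$$

From the stored data we form

$$\bar r_L=\bar g_L/\bar\gamma+\tilde g_L,\quad\bar\rho_L=\|\bar r_L\|_{D_L^{-1}},\quad u_L=-\frac{e^{\kappa\bar\rho_L}\,\bar r_L}{\max\{\bar\rho_L,\delta\}},\quad U=\Big(\sum_Le^{2\kappa\bar\rho_L}\Big)^{1/2}.$$

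With $D=\operatorname{diag}(D_L)$ and $\tau=\bar\gamma\delta/U$, one interior point step is

$$(H+\bar\gamma D)\Delta=\tau u,\qquad x^+=x+\Delta,\qquad\gamma^+=\big(1-\delta^2/\sqrt{Ns}\big)\gamma. \tag{3.2}$$

We measure the displacement of $(x_L,g_L)$ by

$$\delta_L^2=\|\Delta_L\|_{D_L}^2+\|(H\Delta)_L/\bar\gamma\|_{D_L^{-1}}^2 .$$

Since $\Delta^TH\Delta\ge0$,

$$\sum_L\delta_L^2\le\|D\Delta+H\Delta/\bar\gamma\|_{D^{-1}}^2=\|\delta u/U\|_{D^{-1}}^2\le\delta^2. \tag{3.3}$$

LEMMA 3.3. *The constants $C_0$ and $\rho_0$ can be chosen so that, if (3.1) holds and $\Phi\le16C_0N$, then $x^+$ is interior and $\Phi^+\le16C_0N$.*

*Proof.* All implied constants are absolute, and do not depend on $C_0$ or on $\rho_0$ once $\rho_0$ is small. The point $x^+$ is interior by (3.1), (3.3), (a) and (b).

We have $\|g_L/\gamma\|_{x_L}^*\le\sqrt s+1$. Hence (3.1) and (b) show that $D_L$ equals $\nabla^2F_L(x_L)$ within a factor $1+O(\delta)$, that $\|r_L-\bar r_L\|_{x_L}^*=O(\delta)$, and that $\bar\rho_L=\rho_L+O(\delta)$.

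Put $\alpha_L=\delta e^{\kappa\bar\rho_L}/U$ and $\theta_L=\alpha_L/\max\{\bar\rho_L,\delta\}$. Then $\|\alpha\|=\delta$ and $\theta_L\le1$. By (3.2) and (b),

$$\|r_L^+-(r_L-\theta_L\bar r_L)\|_{x_L}^*=O(\delta\delta_L+\delta^2/\sqrt N).$$

Moreover,

$$\|r_L-\theta_L\bar r_L\|_{x_L}^*\le(1-\theta_L)\rho_L+O(\theta_L\delta).$$

The right side is always at most $\rho_L+O(\alpha_L)$. It is at most $\rho_L-\alpha_L/2$ when $\rho_L\ge C_1\delta$, for a suitable absolute constant $C_1$. Passing to the norm at $x_L^+$ costs a factor $1+O(\delta_L)$. Therefore $\rho_L^+-\rho_L\le\vartheta_L$, where

$$\vartheta_L=-\tfrac12\alpha_L+C_2\big(\alpha_L\mathbf 1_{\{\rho_L<C_1\delta\}}+\rho_0\delta_L+\delta^2/\sqrt N\big),\qquad\|\vartheta\|=O(\delta).$$

Let $v_L=e^{\kappa\rho_L}$. As $\kappa\delta=\rho_0$ is small, $e^{\kappa\bar\rho_L}$ is within a factor two of $v_L$, so that $\alpha_L\ge\delta v_L/(4\|v\|)$. For the same reason $|\kappa\vartheta_L|\le1$, and $v_L\le2$ when $\rho_L<C_1\delta$. The Cauchy–Schwarz inequality and (3.3) now give, for an absolute constant $C_0\ge1$,

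$$\Phi^+-\Phi\le\sum_Lv_L(\kappa\vartheta_L+\kappa^2\vartheta_L^2)\le\kappa\delta\Big(-\tfrac18\|v\|+C_0\sqrt N+C_0\rho_0\|v\|\Big).$$

Choose $\rho_0\le1/(16C_0)$. Since $\|v\|\ge\Phi/\sqrt N$, we obtain

$$\Phi^+\le\Phi+\frac{\rho_0}{16\sqrt N}(16C_0N-\Phi)\le16C_0N .\qquad\square$$

About $\sqrt N$ steps are needed, so they cannot be carried out explicitly. The next lemma shows that most nodes need not be visited in most steps. A *phase* is a sequence of steps with the same $\bar\gamma$.

LEMMA 3.4. *A phase of $T$ steps can be executed, maintaining the first two inequalities of (3.1), with $O(JN+J^2T\sqrt N)$ node updates. Each update takes $O((m+s)^3)$ operations and at most one call to Lemma 3.2.*

*Proof.* For a node $Q$, let $\Delta_Q,u_Q,D_Q$ be the restrictions to the leaves below $Q$. Let $H_Q$ be the sum of $G_P^TG_P$ over $Q$ and its descendants. Let $G^Q$ collect the rows of the proper ancestors of $Q$, restricted to the columns below $Q$. Put $W_Q=[\,u_Q,\ -(G^Q)^T\,]$, and let $\zeta_Q$ consist of $\tau$ and the vectors $G_P\Delta$ for the proper ancestors $P$. Then (3.2) gives

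$$\Delta_Q=(H_Q+\bar\gamma D_Q)^{-1}W_Q\zeta_Q,\qquad(H\Delta)_Q=\tau u_Q-\bar\gamma D_Q\Delta_Q. \tag{3.4}$$

So the displacement of $(x,g)$ below $Q$ is a linear function of the vector $\zeta_Q$, which has at most $m+1$ entries. This function depends only on the data stored below $Q$.

At $Q$ we keep the matrix $S_Q=W_Q^T(H_Q+\bar\gamma D_Q)^{-1}W_Q$. We also keep the matrix $V_Q$ for which $\zeta_Q^TV_Q\zeta_Q$ is the sum of the $\delta_L^2$ below $Q$. At a leaf both are computed directly.

At any other node, all children $P$ have the same vector $\zeta_P=(\zeta_Q,\zeta')$, with $\zeta'=G_Q\Delta$. Partition $S=\sum_PS_P$ accordingly. The identity $\sum_PW_P^T\Delta_P=S\zeta_P$ reads

$$W_Q^T\Delta_Q=S_{11}\zeta_Q+S_{12}\zeta',\qquad-\zeta'=S_{21}\zeta_Q+S_{22}\zeta' .$$

This holds for any $\zeta_Q$ when $\Delta_Q$ is defined by (3.4). Since $S_{22}\succeq0$, we get $\zeta_P=T_Q\zeta_Q$, where

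$$T_Q=\begin{pmatrix}I\\-(I+S_{22})^{-1}S_{21}\end{pmatrix},\qquad S_Q=(S_{11}\ \ S_{12})\,T_Q,\qquad V_Q=T_Q^T\Big(\sum_PV_P\Big)T_Q .$$

Thus the matrices of a node are obtained from those of its children at the stated cost.

Each node also has a buffer $\pi_Q$, initially zero, which represents a pending displacement through (3.4). A step adds $\tau$ to the buffer of the root and tests the root. A tested node is *flushed* if

$$\pi_Q^TV_Q\pi_Q\ge\big(\delta/(J+1)\big)^2 .$$

To flush an inner node, we add $T_Q\pi_Q$ to the buffer of each child, set $\pi_Q=0$, and test the children. To flush a leaf, we apply its pending displacement to $\bar x_L,\bar g_L$, empty the buffer, call Lemma 3.2, and update $u_L$ and $U$. At the end of the step we recompute the matrices of all flushed nodes, from the bottom up.

A node is flushed only if all its ancestors have just been flushed. This has two consequences. The data below a node with a nonzero buffer do not change, so its buffer keeps its meaning. Also, a flushed leaf receives the exact current values of $x_L$ and $g_L$. After each step, $(x_L-\bar x_L,\,g_L-\bar g_L)$ is the sum of $J+1$ pending displacements, each of size less than $\delta/(J+1)$. This proves the two inequalities.

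When $Q$ is flushed, its buffer represents the whole displacement below $Q$ since its previous flush, or since the start of the phase. The norms below $Q$ were constant during that time. By the triangle inequality, the number of flushes of $Q$ is at most

$$\frac{J+1}\delta\sum_{\text{steps}}\Big(\sum_{L\text{ below }Q}\delta_L^2\Big)^{1/2}.$$

A level has at most $N$ nodes. By (3.3) and Cauchy–Schwarz, it therefore sees at most $(J+1)T\sqrt N$ flushes. Building all matrices at the start of the phase and flushing all nodes at its end adds $O(JN)$ updates. □

We can now state the main result.

THEOREM 3.1. *For every $d$ there is a constant $c$ with the following property. Let $n\ge2$ and $0<\varepsilon\le1/2$, and let problem (1.1), in either setting and with $|a|,|b|\le1$, satisfy (P). With probability at least $1-\varepsilon$, the Multilevel Algorithm returns a measure $\mu\in\mathcal M$ with $\tilde O(n^d)$ atoms that satisfies (1.2). It uses $\tilde O(n^dK^4)$ operations.*

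*Proof.* Suppose first that all calls to Lemma 3.2 succeed. We describe Step 2, noting that $1/\delta=\tilde O(1)$.

In each leaf start from $x_L=0$. While $\|\tilde g_L\|_{D_L^{-1}}>4\delta$, move by $-\delta D_L^{-1}\tilde g_L/\|\tilde g_L\|_{D_L^{-1}}$ and recompute $\tilde g_L,D_L$. By (b), each move lowers $F_L$ by at least $\delta^2$. The inner and outer balls of $X_L$ give $F_L(0)\le O(sp)$ and $F_L\ge-O(s\ln s)$. Hence after $\tilde O(1)$ moves we have $\|\nabla F_L(x_L)\|_{x_L}^*=O(\delta)$.

Set $\gamma=1+2s\|g\|/\delta$. By (a), $\|\cdot\|_{x_L}^*\le2s\|\cdot\|$. Thus $\rho_L=O(\delta)$, and $\Phi\le2N$ if $\rho_0$ is small enough.

Now perform the steps (3.2) until $\gamma\le2^{-p}/(2Ns)$. Start a new phase, with $\bar\gamma=\gamma$, whenever the last condition in (3.1) fails. There are $\tilde O(\sqrt N)$ steps and $\tilde O(1)$ phases. By Lemmas 3.3 and 3.4, $\rho_L\le\rho_0$ throughout, and there are $\tilde O(N)$ node updates. At the end, convexity and (c) give, for every $z\in X$,

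$$\Psi(x)-\Psi(z)\le\sum_Lg_L^T(x_L-z_L)\le2Ns\gamma\le2^{-p}.$$

We must check that Lemma 3.2 applies with $\bar F=\tilde O(1)$. During the initialization $F_L$ decreases. Afterwards it is evaluated only at iterates with $\rho_L\le\rho_0$. For such an iterate put $\theta=\min\{1/2,\gamma/(2s\|g_L\|)\}$ and $z=(1-\theta)x_L$. Since $X_L-z\supset\theta X_L$, fact (c) gives

$$F_L(x_L)\le F_L(z)+2\le F_L(0)+s\ln(1/\theta)+2=\tilde O(1).$$

Thus Step 2 costs $\tilde O(NK^3)$. Steps 1, 3 and 4 cost no more, by Subsection 2.3 and Lemma 3.1. Theorem 2.1 bounds the number of iterations by $\tilde O(K)$ and gives (1.2).

Finally, take $\eta$ in Lemma 3.2 to be $\varepsilon$ divided by the bound on the number of calls, and use fresh random numbers in each call. We stop the algorithm if it exceeds its operation count. By a union bound, all calls succeed with probability at least $1-\varepsilon$. □

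**4. Applications.** It remains to verify (P). The following criterion handles isolated zeros and, for $d=1$, jumps.

LEMMA 4.1. *Let $\mathcal Z\subset[-2n,2n]^d$ be finite and nonempty, and let $\varrho\ge1$. Suppose that for each $\xi\in\Xi$ with $w(\xi)>0$, the cube with center $\xi$ and radius $\operatorname{dist}(\xi,\mathcal Z)/\varrho$ is a plateau, distances being taken in the maximum norm. Then (P) holds for every $\varepsilon$ with $K=O(|\mathcal Z|\varrho^d\log n)$.*

*Proof.* The frequencies at a distance in $[2^i,2^{i+1})$ from $\mathcal Z$ lie in $O(|\mathcal Z|\varrho^d)$ boxes of side $2^i/\varrho$. In each box choose one such frequency with $w>0$, if there is any. Its plateau contains all frequencies of the box. Only $O(\log n)$ values $i\ge0$ occur. The $O(|\mathcal Z|)$ frequencies at distance less than one with $w>0$ are covered by singletons. □

We first consider semidefinite programs with a dense Toeplitz block.

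COROLLARY 4.1. *Each of the following tasks takes $\tilde O(n)$ operations and succeeds with probability at least $1-\varepsilon$.*

*i) Given a Hermitian Toeplitz matrix $T$ of order $n+1$ with entries of modulus at most one, let $T^*$ be the nearest positive semidefinite Toeplitz matrix in the Frobenius norm. Find a positive semidefinite Toeplitz matrix within Frobenius distance $\varepsilon$ of $T^*$.*

*ii) Given $\lambda\ge0$ and $b(-n),\dots,b(n)$ of modulus at most one, minimize $\frac12\sum_{|\xi|\le n}|\hat\mu(\xi)-b(\xi)|^2+\lambda\|\mu\|_1$ within $\varepsilon$ over the complex measures on $\mathbb T$.*

*iii) For such $b$, let $\|b\|_{\mathcal A}$ be the least total variation of a complex measure with $\hat\mu(\xi)=b(\xi)$ for $|\xi|\le n$. Find $\mu$ with $\|\mu\|_1\le\|b\|_{\mathcal A}+\varepsilon$ and $\sum_{|\xi|\le n}|\hat\mu(\xi)-b(\xi)|^2\le\varepsilon^2$.*

*Proof.* Lemma 4.1 applies with $\mathcal Z=\{\pm(n+1)\}$ and $\varrho=8$ to both $w=1$ and $w=1-|\xi|/(n+1)$ on $\Xi$. We use Theorem 3.1 with an accuracy $\varepsilon'$ that is a suitable power of $\varepsilon/n$.

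For i), the Carathéodory–Toeplitz theorem states that the positive semidefinite Toeplitz matrices are exactly the matrices $T(\mu)=(\hat\mu(j-k))$ with $\mu\ge0$. Take the second weight, $\lambda=0$, $a=\sqrt w$, and $b(\xi)$ equal to $a(\xi)$ times the entry on the diagonal $j-k=\xi$ of $T$. Then $q(\mu)=\|T(\mu)-T\|_F^2/(2n+2)$. A measure representing $T^*$ has mass at most $\|T^*\|_F\le\|T\|_F\le n+1$. The projection inequality and (1.2) give

$$\|T(\mu)-T^*\|_F^2\le\|T(\mu)-T\|_F^2-\|T^*-T\|_F^2\le2(n+1)(n+2)\varepsilon' .$$

The entries of $T(\mu)$ are computed within $\varepsilon_p$ as in Subsection 2.3. Adding $(n+1)\varepsilon_pI$ keeps the computed matrix positive semidefinite.

For ii) and iii), the inverse discrete Fourier transform gives $\|b\|_{\mathcal A}\le\|b\|\le\sqrt{2n+1}$. Hence the problem in ii) has a minimizer of total variation at most $\sqrt{2n+1}$, and ii) follows from (1.2). For iii), apply ii) with $\lambda=\varepsilon^2/(4\sqrt{2n+1})$ and accuracy $\lambda\varepsilon$. The resulting objective value is at most $\lambda(\|b\|_{\mathcal A}+\varepsilon)$, which gives both inequalities. □

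The next result holds in any fixed dimension.

COROLLARY 4.2. *In the continuous setting, let $a(\xi)=\exp(-\|\xi\|^2/(2\sigma^2))$ on $\Xi$, where $\sigma\ge1$ and $n\ge2\sigma\sqrt{c\ln(n/\varepsilon)}$. Then (1.2) is attained with probability at least $1-\varepsilon$ in $\tilde O(n^d)$ operations.*

*Proof.* Put $\Lambda=\sqrt{c\ln(n/\varepsilon)}$ and $\ell=\sigma/(24\sqrt d\,\Lambda)$. The frequencies to be covered satisfy $\|\xi\|<\sigma\Lambda$. On the cube of radius $2\ell$ about one of them we have $\|\xi\|\le2\sigma\Lambda\le n$, and $\ln w$ varies by at most $(4\Lambda/\sigma)(4\ell\sqrt d)=2/3<\ln2$. So the cubes of radius $\ell$ are plateaus, and $K=O(\Lambda^{2d})$ of them suffice. □

We close with the finite NNLS problem of image restoration. The blur need not be symmetric or invertible, and no regularization is assumed.

COROLLARY 4.3. *Fix a finite set $S\subset\mathbb Z^2$ containing $(0,0)$, $(1,0)$ and $(0,1)$. For almost every real stencil $(c_k)_{k\in S}$ with $\sum|c_k|\le1$, the following holds. Consider the NNLS problem for periodic convolution with this stencil on the $n\times n$ pixel grid, written as (1.1) with $\lambda=0$ and $|b|\le1$. It is solved within $\varepsilon$ in objective value, with probability at least $1-\varepsilon$, in $\tilde O(n^2)$ operations. The constant depends on the stencil.*

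*Proof.* We have $a(\xi)=\alpha(\xi/n)$ with $\alpha(\theta)=\sum_kc_ke^{-2\pi ik\cdot\theta}$. For almost every stencil, $\alpha$ is nonzero at the four points of $\{0,1/2\}^2$. At any other $\theta$ the real linear map $(c_k)\mapsto\alpha(\theta)\in\mathbb C$ is onto. By the parametric transversality theorem, zero is a regular value of $\alpha$ for almost every stencil.

Then $\alpha$ has finitely many zeros on $\mathbb T^2$. Let $\mathcal Z_0\subset\mathbb R^2$ be the periodic set formed by these zeros and $\mathbb Z^2$. The function $|\alpha|$ is bounded below by a positive multiple of $\operatorname{dist}(\cdot,\mathcal Z_0)$, and $\alpha$ is Lipschitz. Hence Lemma 4.1 applies with $\mathcal Z=n\mathcal Z_0\cap[-n,n]^2$ and with $\varrho$ independent of $n$.

A solution satisfies $|a(0)|\,\|\mu^*\|_1\le1+\|b\|\le1+n$. Theorem 3.1, with an accuracy of order $\varepsilon/n$, therefore gives the result. □

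**REFERENCES**

[1] B. Alkire, L. Vandenberghe, *Convex optimization problems involving finite autocorrelation sequences*, Math. Program., 93 (2002), pp. 331-359.

[2] S. Bellavia, M. Macconi, B. Morini, *An interior point Newton-like method for non-negative least-squares problems with degenerate solution*, Numer. Linear Algebra Appl., 13 (2006), pp. 825-846.

[3] B.N. Bhaskar, G. Tang, B. Recht, *Atomic norm denoising with applications to line spectral estimation*, IEEE Trans. Signal Process., 61 (2013), pp. 5987-5999.

[4] K. Bredies, H.K. Pikkarainen, *Inverse problems in spaces of measures*, ESAIM Control Optim. Calc. Var., 19 (2013), pp. 190-218.

[5] E.J. Candès, C. Fernandez-Granda, *Towards a mathematical theory of super-resolution*, Comm. Pure Appl. Math., 67 (2014), pp. 906-956.

[6] L. Chen, R. Peng, D. Wang, *2-norm flow diffusion in near-linear time*, Proc. FOCS, 2021.

[7] L. Chizat, *Sparse optimization on measures with over-parameterized gradient descent*, Math. Program., 194 (2022), pp. 487-532.

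[8] M.B. Cohen, Y.T. Lee, Z. Song, *Solving linear programs in the current matrix multiplication time*, J. ACM, 68 (2021).

[9] S. Dong, G. Goranci, L. Li, S. Sachdeva, G. Ye, *Fast algorithms for separable linear programs*, arXiv:2310.16351.

[10] S. Dong, H. Jiang, Y.T. Lee, S. Padmanabhan, G. Ye, *Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity*, Proc. NeurIPS, 2022.

[11] S. Dong, Y.T. Lee, G. Ye, *A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path*, arXiv:2011.05365.

[12] H.G. Feichtinger, P. Gröbner, *Banach spaces of distributions defined by decomposition methods, I*, Math. Nachr., 123 (1985), pp. 97-120.

[13] A. Flinth, F. de Gournay, P. Weiss, *On the linear convergence rates of exchange and continuous methods for total variation minimization*, Math. Program., 190 (2021), pp. 221-257.

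[14] M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[15] Y. Gu, Z. Song, *A faster small treewidth SDP solver*, arXiv:2211.06033.

[16] T.L. Hansen, T.L. Jensen, *A fast interior-point method for atomic norm soft thresholding*, Signal Process., 165 (2019), pp. 7-19.

[17] Y.T. Lee, Z. Song, Q. Zhang, *Solving empirical risk minimization in the current matrix multiplication time*, Proc. COLT, 2019.

[18] Y.T. Lee, M.-C. Yue, *Universal barrier is n-self-concordant*, Math. Oper. Res., 46 (2021), pp. 1129-1148.

[19] T. Liu, A.W. Moore, A. Gray, K. Yang, *An investigation of practical approximate nearest neighbor algorithms*, Proc. NIPS, 2004.

[20] L. Lovász, S. Vempala, *Hit-and-run from a corner*, SIAM J. Comput., 35 (2006), pp. 985-1005.

[21] S.V. Nepomnyaschikh, *Mesh theorems on traces, normalizations of function traces and their inversion*, Soviet J. Numer. Anal. Math. Modelling, 6 (1991), pp. 223-242.

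[22] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[23] J. Park, *Additive Schwarz methods for fourth-order variational inequalities*, arXiv:2301.07260.

[24] J. Renegar, *On the computational complexity and geometry of the first-order theory of the reals, Part I*, J. Symbolic Comput., 13 (1992), pp. 255-299.

[25] X.-C. Tai, *Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities*, Numer. Math., 93 (2003), pp. 755-786.
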